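\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\mlo}{\underline{m}}
\newcommand{\mhi}{\overline{m}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\sgn}{\operatorname{sgn}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assump}{Assumption}[section]

\title{A Short Convergence Proof for the Distributed Continuous-time
Modified Newton-Raphson Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the distributed second-order algorithm of Moradian
and Kia drives every agent to the minimizer of a sum of strongly convex costs
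with bounded Hessians. The proof differentiates one quadratic form. It has no
consensus step, no finite-time argument and no invariance argument. Under the
original hypotheses, it yields exponential rather than asymptotic convergence.
A closed-form example shows that the range of rates given by the method is sharp.
\end{abstract}

\section{INTRODUCTION}

Let $N$ agents communicate along the edges of a connected undirected
graph~$\GG$, and let agent $i$ hold a twice differentiable, strongly convex cost
$f^i:\real^d\to\real$. Talking only to their neighbors, all the agents are to find
\begin{equation}\label{eq:problem}
x^\star=\arg\min_{\xi\in\real^d}f(\xi),\qquad
f=\sum\nolimits_{i=1}^N f^i .
\end{equation}
Newton-Raphson consensus~\cite{VZCPS} solves this problem by having neighbors
exchange $d\times d$ matrices. The zero-gradient-sum algorithms of Lu and
Tang~\cite{LT} keep the Hessians local, but must start where the local gradients
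sum to zero; see e.g.\ \cite{YDC,ZWCL} for other algorithms that relax this
requirement. The distributed Hessian inverse sum optimization (HISO) algorithm
of Moradian and Kia~\cite{MK} combines local Hessian inverses with the
signum-based average tracker of~\cite{CCR}. Their main result,
\cite[Theorem~4.1]{MK}, is that it converges to $x^\star$ from arbitrary
initial estimates.

The only proof of this theorem that we know of is the original one, which has
three stages. The tracking variables are first shown to agree in finite time,
using edge coordinates and a generalized inverse. The estimates are then shown
to agree asymptotically, using a second Lyapunov function and a family of
shrinking sets. Finally, agreement is converted into optimality. The closest
other analysis is that of~\cite{LT}, which covers the special case where the
tracking variables vanish. It also goes through agreement: the derivative of its
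Bregman-type Lyapunov function measures only the disagreement between agents.
LaSalle's principle \cite[Theorem~1]{LT}, or a further bound of the function by
the disagreement \cite[Theorem~2]{LT}, is therefore needed to finish.

In this paper, we bypass agreement altogether. We measure the error in the
\emph{gradients}, with a weight that cancels the Laplacian in their dynamics. The
derivative of this quantity contains the inner product of the gradient error with
the state error, and by strong convexity that product controls the whole distance
to $x^\star$. One identity, equation~\eqref{eq:key} below, thus replaces the three
stages and gives exponential convergence as well.

The ingredients have precedents. The closed equation for the tracking variables
and the conservation law that we use appear in~\cite{MK}, and we rederive both.
An inverse-Laplacian weight is placed on the integral state of a first-order
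algorithm in \cite[Theorems~6 and~8]{KCM}, and it corresponds to the Euclidean
distance between multipliers in dual methods such as~\cite{SBBLM}. Adding
weighted Lyapunov functions of subsystems is a textbook device~\cite{Khalil}. Our
contribution is to apply this weight to the gradient error of the HISO algorithm,
where it makes the consensus analysis unnecessary.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and
$u=(u^1,\dots,u^N)\in\real^{Nd}$ for the stack of local vectors $u^i\in\real^d$.
Let $a_{ij}=a_{ji}\in\{0,1\}$ be the adjacency entries of $\GG$, let $L$ be its
Laplacian, and set
\[
\sL=L\otimes I_d,\qquad
\sJ=\tfrac1N\mathbf{1}_N\mathbf{1}_N^\top\otimes I_d .
\]
Thus $\sJ$ is the orthogonal projection that replaces each block by the average
of the blocks, $\sL\sJ=\sJ\sL=0$, and
$u^\top\sL u=\sum_{i<j}a_{ij}\|u^i-u^j\|^2$. For a connected graph, $\sL+\sJ$ is
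positive definite, because $u^\top(\sL+\sJ)u=0$ forces the blocks of $u$ to be
equal and to have zero average. Since $(\sL+\sJ)(I-\sJ)=\sL$, we have
\begin{equation}\label{eq:P}
\sP:=(\sL+\sJ)^{-1}>0,\qquad \sP\sL=I-\sJ .
\end{equation}

Let $g^i=\nabla f^i$ and $H^i=\nabla^2f^i$. Our hypothesis on the costs is the
one made in~\cite{MK}.

\begin{assump}\label{asm}
Each $f^i$ is twice differentiable, and there are constants $\mlo,\mhi>0$ with
$\mlo I\le H^i(\xi)\le\mhi I$ for all $i$ and all $\xi\in\real^d$.
\end{assump}

The minimizer $x^\star$ then exists, is unique, and satisfies
$\sum_i g^i(x^\star)=0$. For $x\in\real^{Nd}$, define the \emph{state error} $e$
and the \emph{gradient error} $y$ by
\[
e^i=x^i-x^\star,\qquad y^i=g^i(x^i)-g^i(x^\star).
\]
Each $f^i$ is $\mlo$-strongly convex and each $g^i$ is $\mhi$-Lipschitz. Together
with the Cauchy-Schwarz inequality, this gives
\begin{equation}\label{eq:mono}
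y^\top e\ge\mlo\|e\|^2,\qquad \mlo\|e\|\le\|y\|\le\mhi\|e\| .
\end{equation}

\section{Problem Definition}\label{sec:problem}

In the distributed HISO algorithm of~\cite{MK}, agent $i\in\{1,\dots,N\}$ runs
\begin{subequations}\label{eq:alg}
\begin{align}
z^i&=g^i(x^i)+v^i,\label{eq:alg_z}\\
\dot v^i&=-s^i+(\sL x)^i,\label{eq:alg_v}\\
\dot x^i&=-H^i(x^i)^{-1}\big(z^i+(\sL x)^i\big),\label{eq:alg_x}
\end{align}
\end{subequations}
where $(\sL x)^i=\sum_j a_{ij}(x^i-x^j)$ and
$s^i=s^i(z)=\sum_j a_{ij}\sgn(z^i-z^j)$, with the sign taken componentwise. Each
edge contributes opposite terms to $s$ at its two ends, so
\begin{equation}\label{eq:s}
\sJ s=0,\qquad z^\top s=\sum\nolimits_{i<j}a_{ij}\|z^i-z^j\|_1\ge0 .
\end{equation}

As in~\cite{MK}, the signum term is convexified at its discontinuities. A
\emph{solution} is a locally absolutely continuous pair $(x,v)$ that
satisfies~\eqref{eq:alg} for almost every $t$, where $s$ may be any convex
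combination of limits of $s(z_k)$ along sequences $z_k\to z(t)$. This allows
every value in Filippov's regularization~\cite{Filippov} of the signum term. Both
relations in~\eqref{eq:s} are preserved by such limits and convex combinations,
so they hold almost everywhere along every solution.

The problem is to show that $x^i\to x^\star$ and $z^i\to0$ along every solution
with $\sum_i v^i(0)=0$.

\section{Convergence of the Distributed HISO Algorithm}\label{sec:main}

The following statement is \cite[Theorem~4.1]{MK}, strengthened by the
estimate~\eqref{eq:exp}.

\begin{thm}[Exponential convergence of algorithm~\eqref{eq:alg}]\label{thm:main}
Let $\GG$ be connected and let Assumption~\ref{asm} hold. There are constants
$C,\gamma>0$, depending only on $\GG$, $\mlo$ and $\mhi$, such that every solution
of~\eqref{eq:alg} with $\sum_i v^i(0)=0$ satisfies
\begin{equation}\label{eq:exp}
\|e(t)\|^2+\|z(t)\|^2\le C\exp(-2\gamma t)\big(\|e(0)\|^2+\|z(0)\|^2\big),
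\qquad t\ge0 .
\end{equation}
In particular, $x^i(t)\to x^\star$ and $z^i(t)\to0$ as $t\to\infty$, for every $i$.
\end{thm}

\begin{proof}
The $g^i$ are Lipschitz and differentiable, so $y$ and $z$ are locally absolutely
continuous and $\dot y^i=H^i(x^i)\dot x^i$. Here and below, derivatives are taken
for almost every $t$. Since $\sL x=\sL e$, the algorithm gives
\begin{equation}\label{eq:yz}
\dot y=-z-\sL e,\qquad \dot z=\dot y+\dot v=-z-s .
\end{equation}
By~\eqref{eq:s}, we have $\ddt\|z\|^2\le-2\|z\|^2$ and $\sJ\dot v=0$. Hence
$\sJ v\equiv0$, and summing $z^i-y^i=v^i+g^i(x^\star)$ over $i$ shows that
$\sJ y=\sJ z$. With~\eqref{eq:P}, this yields
\begin{equation}\label{eq:key}
\frac12\ddt\,y^\top\sP y
=-y^\top\sP z-y^\top(I-\sJ)e
=-y^\top e+z^\top(\sJ e-\sP y).
\end{equation}
Put $c=1+\mhi\|\sP\|$ and $\kappa=c^2/\mlo$, and consider
\[
V=y^\top\sP y+\kappa\|z\|^2 .
\]
From~\eqref{eq:key}, \eqref{eq:mono} and
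$2c\|e\|\|z\|\le\mlo\|e\|^2+\kappa\|z\|^2$, we get
\[
\dot V\le-2\mlo\|e\|^2+2c\|e\|\|z\|-2\kappa\|z\|^2
\le-\mlo\|e\|^2-\kappa\|z\|^2 .
\]
By~\eqref{eq:mono} and $\sP>0$, the function $V$ lies between two positive
multiples of $\|e\|^2+\|z\|^2$. Therefore $\dot V\le-2\gamma V$ for some
$\gamma>0$, so $\exp(2\gamma t)V$ is nonincreasing, and \eqref{eq:exp} follows.
\end{proof}

The proof is complete at this point. The remarks below are supplements, and in
the last two $N\ge2$ and $\lambda_2$ is the smallest positive eigenvalue of~$L$.

\begin{rem}[Existence of solutions]
A solution on $[0,\infty)$ exists from every initial state, even if the Hessians
are discontinuous. The right-hand side of $\dot z=-z-s(z)$ is measurable and
locally bounded, so this equation has a Filippov solution from
$z(0)$~\cite{Filippov}, which is global because $\|z\|$ does not increase. Under
Assumption~\ref{asm}, $g(x)=(g^1(x^1),\dots,g^N(x^N))$ is a bijection of
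$\real^{Nd}$ with a Lipschitz, differentiable inverse. Hence
$\dot q=-z-\sL g^{-1}(q)$, $q(0)=g(x(0))$, has a global solution. The pair
$x=g^{-1}(q)$, $v=z-q$ solves~\eqref{eq:alg}.
\end{rem}

\begin{rem}[Finite-time agreement]
The finite-time agreement of the $z^i$ in \cite[Lemma~4.1]{MK} was not needed
above, but it can be read off from~\eqref{eq:s} and~\eqref{eq:yz}. The vector
$w=(I-\sJ)z$ satisfies $\dot w=-w-s$ and
$w^\top s=z^\top s\ge(z^\top\sL z)^{1/2}\ge\sqrt{\lambda_2}\,\|w\|$. Thus $\|w\|$
decreases at speed at least $\sqrt{\lambda_2}$ whenever it is positive, and
$z^i=\frac1N\sum_j g^j(x^j)$ for all $t\ge\|w(0)\|/\sqrt{\lambda_2}$.
\end{rem}

\begin{rem}[Rate of convergence]\label{rem:rate}
Let $\rho=\lambda_2/\mhi$. Then \eqref{eq:exp} holds for every positive
$\gamma<\min\{1,\rho\}$, with $C$ depending also on $\gamma$. To see this, take
$\sP=(\sL+\lambda_2\sJ)^{-1}$ and $U=y^\top\sP y$. We still have $\sP\sL=I-\sJ$,
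and hence~\eqref{eq:key}, and now $0<\sP\le I/\lambda_2$. A convex function
$\phi$ with $\mhi$-Lipschitz gradient satisfies
$\|\nabla\phi(a)-\nabla\phi(b)\|^2\le
\mhi\,(a-b)^\top(\nabla\phi(a)-\nabla\phi(b))$ for all $a,b$
\cite[Theorem~2.1.5]{Nesterov}, so $y^\top e\ge\|y\|^2/\mhi\ge\rho U$.
By~\eqref{eq:mono}, $\|\sJ e-\sP y\|\le\beta\sqrt U$ for a constant $\beta$.
Therefore
\[
\dot U\le-2\rho U+2\beta\sqrt U\,\|z\|
\le-2\gamma U+\frac{\beta^2}{2(\rho-\gamma)}\|z\|^2 .
\]
Multiplying by $\exp(2\gamma t)$ and integrating, with
$\|z(t)\|\le\exp(-t)\|z(0)\|$ and $\gamma<1$, gives the claim.
\end{rem}

\section{Example}\label{sec:example}

We show that the threshold in Remark~\ref{rem:rate} cannot be raised on any
connected graph with $N\ge2$. Take $d=1$ and $f^i(\xi)=\mhi\,\xi^2/2$ for all
$i$, so that $x^\star=0$. Let $u\ne0$ satisfy $Lu=\lambda_2u$, which implies
$\sum_i u^i=0$. Direct substitution shows that both
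\[
x(t)=\exp(-t)\,\mathbf{1}_N,\qquad v(t)=0,
\]
and
\[
x(t)=\exp(-\lambda_2t/\mhi)\,u,\qquad v(t)=-\mhi\,x(t),
\]
solve~\eqref{eq:alg}, with $s=0$ and $\sum_i v^i(0)=0$. Hence \eqref{eq:exp}
fails for these costs whenever $\gamma>\min\{1,\lambda_2/\mhi\}$.

\section{Conclusion}

We proved the convergence theorem for the distributed HISO algorithm with a
single quadratic form in the gradient error and the tracking variable. The
argument gives exponential convergence at every rate below
$\min\{1,\lambda_2/\mhi\}$. It uses the signum term only through $\sJ s=0$ and
$z^\top s\ge0$, so it applies unchanged if that term is replaced by a linear or
saturated coupling, or is removed.

\end{document}
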